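\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Direct Proof of Uniform Consistency for the Nonparametric Oracle of Learning-Based Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based model predictive control (LBMPC) can identify unmodeled dynamics by applying a regularized Nadaraya-Watson estimator to filtered measurements. This note gives a short proof of the theorem of Aswani, Gonzalez, Sastry, and Tomlin on the uniform convergence of that estimator. If the filter errors are at most one fifth of the bandwidth, then the filtered data still cover the domain, and one weighted average bounds the whole error. No comparison with a noiseless estimator is needed. The original argument increases the sampling rate with the number of data points held fixed. Our proof covers that limit, and it also lets both grow together under an explicit condition on the bandwidth. An example shows that this condition can be improved only in its constant.
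\end{abstract}

\section{Introduction}

This note concerns the main result of Aswani, Gonzalez, Sastry, and Tomlin \cite[Theorem 4]{note}, which gives uniform consistency and a rate for the $L2$-regularized Nadaraya-Watson (L2NW) estimator used in LBMPC \cite{lbmpc}. Section \ref{section:filter} recalls their filter and bounds its error. Section \ref{section:proofs} proves their theorem and deduces convergence of the control law. Section \ref{section:limits}, which the proof does not use, shows that the theorem is false if read as allowing arbitrary simultaneous limits. No result of \cite{note} or \cite{lbmpc} is assumed.

The state $x \in \mathbb{R}^p$ obeys $\dot{x} = A_cx + B_cu + g_c(x,u)$, and the input has the constant value $u_i \in \mathbb{R}^m$ on $[iT_u,(i+1)T_u)$. The sampled states $x_i = x(iT_u)$ satisfy
\begin{equation}
\label{eqn:model}
x_{i+1} = Ax_i + Bu_i + g(X_i), \qquad X_i = (x_i,u_i) \in \mathcal{X}\times\mathcal{U}.
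\end{equation}
On the compact set $\mathcal{X}\times\mathcal{U}$, the unknown function $g$ has Lipschitz constant $L$ and satisfies $\|g\| \leq M$. Norms are Euclidean, and $a \asymp b$ means that $a/b$ stays between two positive constants.

\section{Nonparametric Filtering}
\label{section:filter}

The state is measured $k$ times per input period. Each measurement has the form $\xi(t) = x(t) + \epsilon(t)$, where the noise vectors are independent, have mean zero, and lie in a known compact box $\mathcal{E}$.

\subsection{Filter Design}

The filter of \cite{note} works on each coordinate separately. On each available side of $iT_u$, it fits a polynomial of degree $r$ to the measurements from the adjacent input period. The fit uses least squares with weights $\omega(|t-iT_u|/b)$, and is evaluated at $iT_u$. The average of these one or two values is the raw estimate $\overline{x}_i$. Clipping $\overline{x}_i$ to the box $\xi(iT_u) - \mathcal{E}$ gives the final estimate $\hat{x}_i$. The rate of this filter is
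\[
\rho_k = k^{-(r+1)/(2r+3)}.
\]

In \cite{note} the rate is quoted from \cite{ruppertwand}, and we spell out the usual conditions behind it. The weight $\omega \geq 0$ is bounded and Riemann integrable, is supported in $[0,1]$, and has positive integral. The filter bandwidths are nonrandom and satisfy $b \asymp k^{-1/(2r+3)}$, though they may differ between fits. On each input period, $x(t)$ has a derivative of order $r+1$ that is bounded by a fixed constant.

\subsection{Filter Accuracy}

The only probabilistic fact we need is that large filter errors are unlikely.

\begin{lemma}
\label{lemma:filter}
There are constants $\gamma,k_0 > 0$ such that, for all $k \geq k_0$, $n \geq 1$, and $t > 0$,
\[
\mathbb{P}\Big(\max_{0\leq i\leq n}\|\hat{x}_i - x_i\| > t\Big) \leq 4pn\exp(-\gamma t^2/\rho_k^2).
\]
\end{lemma}

\begin{proof}
Consider one fit, with $k$ large enough that $b \leq T_u$, and let $f(\nu)$ be the relevant coordinate of $x(iT_u \pm b\nu)$. Put $N = kb/T_u \asymp \rho_k^{-2}$, $\nu_j = j/N$ for $0 \leq j \leq N$, and $q_j = (1,\nu_j,\ldots,\nu_j^r)'$. By the normal equations, the fitted value is $\sum_j w_j(f(\nu_j) + \epsilon_j)$, where
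\[
w_j = \frac{\omega(\nu_j)}{N}\,(1,0,\ldots,0)\,G^{-1}q_j, \qquad G = \frac{1}{N}\sum_j \omega(\nu_j)q_jq_j'.
\]
The matrix $G$ is a Riemann sum. Its limit is positive definite, because $\int_0^1 \omega P^2 > 0$ for every nonzero polynomial $P$. Hence $w_j = O(1/N)$ uniformly in $j$.

Least squares reproduces the degree $r$ Taylor polynomial of $f$ at $0$, and the Taylor remainder is $O(b^{r+1}) = O(\rho_k)$. Thus $|\sum_j w_jf(\nu_j) - f(0)| \leq C\rho_k$ for a constant $C$. For independent centered variables with $|\epsilon_j| \leq \sigma$, Hoeffding's inequality \cite{hoeffding} states that
\[
\mathbb{P}\big(|\textstyle\sum_j w_j\epsilon_j| > t/2\big) \leq 2\exp\big(-t^2/(8\sigma^2\sum_j w_j^2)\big).
\]
Here $\sum_j w_j^2 = O(\rho_k^2)$. So for $t \geq 2C\rho_k$, the fit has error above $t$ with probability at most $2\exp(-\gamma_1t^2/\rho_k^2)$, for a constant $\gamma_1 > 0$. Taking $\gamma_1 \leq (\log 2)/(4C^2)$ makes this bound trivially true for smaller $t$.

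Averaging does not increase the largest error, and neither does clipping to a box that contains $x_i$. A union bound over the $2pn$ fits, at level $t/\sqrt{p}$, finishes the proof.
\end{proof}

\begin{remark}
This is the textbook calculation for local polynomial weights \cite[Section 1.6]{tsybakov}, included so that nothing about the filter has to be quoted. The bias bound holds for every trajectory, and so the inputs may depend on past measurements.
\end{remark}

\section{Convergence Proofs}
\label{section:proofs}

We first treat the estimator and then the control law. In both cases the main step is a deterministic inequality.

\subsection{L2NW Estimator}

For $0 \leq i < n$, the filtered data are $\hat{X}_i = (\hat{x}_i,u_i)$ and $\hat{Y}_i = \hat{x}_{i+1} - A\hat{x}_i - Bu_i$. Let $\kappa$ be a kernel that is positive and nonincreasing on $[0,1)$ and zero on $[1,\infty)$. For a bandwidth $h > 0$ and a regularization parameter $\lambda \geq 0$, the L2NW estimator is
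\[
\mathcal{O}_n(z) = \frac{\sum_i \kappa_i\hat{Y}_i}{\lambda + \sum_i \kappa_i}, \qquad \kappa_i = \kappa\big(\|z - \hat{X}_i\|^2/h^2\big),
\]
with $0/0$ read as $0$. Let $\mathcal{S}_h$ be the union of the closed balls of radius $h/2$ about the true points $X_0,\ldots,X_{n-1}$. Following \cite{note}, we call it a finite sample cover (FSC) of $\mathcal{Z} \subseteq \mathcal{X}\times\mathcal{U}$ when $\mathcal{Z} \subseteq \mathcal{S}_h$; for random inputs this is required almost surely. The error to be bounded is
\[
\Delta_n = \sup_{z\in\mathcal{Z}}\|\mathcal{O}_n(z) - g(z)\|.
\]

The idea is that the cover has radius $h/2$, while the kernel reaches to radius $h$. The filter errors fit into the gap.

\begin{lemma}
\label{lemma:average}
If $\mathcal{S}_h$ is an FSC of $\mathcal{Z}$ and $\|\hat{x}_i - x_i\| \leq h/5$ for $0 \leq i \leq n$, then
\begin{equation}
\label{eqn:bound}
\Delta_n \leq Dh + \frac{M\lambda}{\kappa(1/2)}, \qquad \text{where } D = \frac{1 + \|A\| + 6L}{5}.
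\end{equation}
\end{lemma}

\begin{proof}
Fix $z \in \mathcal{Z}$. Some $\hat{X}_i$ lies within $h/2 + h/5 < h/\sqrt{2}$ of $z$, and so $\sum_i\kappa_i \geq \kappa(1/2)$. Whenever $\kappa_i > 0$, we have $\|X_i - z\| \leq 6h/5$, and then (\ref{eqn:model}) gives
\[
\|\hat{Y}_i - g(z)\| = \|(\hat{x}_{i+1} - x_{i+1}) - A(\hat{x}_i - x_i) + g(X_i) - g(z)\| \leq Dh.
\]
Therefore
\[
\|\mathcal{O}_n(z) - g(z)\| = \frac{\|\sum_i\kappa_i(\hat{Y}_i - g(z)) - \lambda g(z)\|}{\lambda + \sum_i\kappa_i} \leq Dh + \frac{M\lambda}{\kappa(1/2)}. \qedhere
\]
\end{proof}

The theorem has two indices, $n$ and $k$, and its statement in \cite{note} does not say how their limits are related. Its stochastic term comes from \cite[Corollary 1]{note}, whose proof lets $k \rightarrow \infty$ with $n,h,\lambda$ fixed. This is case (a) below. Case (b) is an extension to simultaneous limits.

\begin{theorem}[cf.\ Theorem 4 of \cite{note}]
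\label{theorem:main}
Suppose that $h = h_n \rightarrow 0$, that $\lambda = O(h_n)$, and that $\mathcal{S}_{h_n}$ is an FSC of $\mathcal{Z}$. Then $\Delta_n \rightarrow 0$ in probability, and
\begin{equation}
\label{eqn:rate}
\Delta_n = O(\lambda + h_n) + O_p\big(k^{-(r+1)/(2r+3)}\big),
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $k \rightarrow \infty$ for each $n$, and then $n \rightarrow \infty$;
\item[(b)] $n,k \rightarrow \infty$ together, with $h_n \geq C_*\rho_k\sqrt{\log n}$, where $C_* = \sqrt{50/\gamma}$.
\end{enumerate}
The constant in the first term of (\ref{eqn:rate}) is independent of $n$ and $k$, and the second term is zero with probability tending to one.
\end{theorem}

\begin{proof}
Let $\beta_n = Dh_n + M\lambda/\kappa(1/2)$ and $R = \max\{\Delta_n - \beta_n,0\}$, so that $\Delta_n \leq \beta_n + R$. For $k \geq k_0$, Lemmas \ref{lemma:average} and \ref{lemma:filter} give
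\[
\mathbb{P}(R \neq 0) \leq \mathbb{P}\Big(\max_{0 \leq i\leq n}\|\hat{x}_i - x_i\| > h_n/5\Big) \leq 4pn\exp\Big(-\frac{\gamma h_n^2}{25\rho_k^2}\Big).
\]
The right side tends to zero as $k \rightarrow \infty$ in case (a), and it is at most $4p/n$ in case (b). A variable that vanishes with probability tending to one is $O_p(\rho_k)$, which proves (\ref{eqn:rate}). Consistency follows because $\beta_n \rightarrow 0$.
\end{proof}

\begin{remark}
The weighted average in Lemma \ref{lemma:average} is a standard device. It is used for noiseless data in \cite[Lemma 4]{note}, and for exactly known regressors in \cite[Lemma 1]{deanrecht} and \cite[Lemma 1]{baumann}. What changes here is that it is applied directly to the filtered data. The proof in \cite{note} instead introduces a second estimator built from noiseless data, as is also done in the theory of generated covariates \cite{mammen}. It then compares the two by applying a uniform continuous mapping lemma to the numerator, the denominator, and their ratio \cite[Lemma 3 and Corollary 1]{note}. All of these steps disappear, along with the need for $\kappa$ to be continuous.
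\end{remark}

\begin{remark}
Case (a) does not even use the rate of the filter: by Lemma \ref{lemma:average}, it holds for any state estimates with $\hat{x}_i - x_i \rightarrow 0$ in probability. If the states are known exactly, then (\ref{eqn:bound}) holds deterministically.
\end{remark}

\subsection{Control Law}

In \cite{note}, convergence of the control law is obtained from uniform consistency through stochastic epi-convergence. The usual argument for consistency of minimizers \cite[Section 5.2]{vaart} is enough, as we now show.

At a feasible state $x$, LBMPC chooses $v = (c_0,\ldots,c_{H-1},\theta)$ from a compact set $\phi(x)$ that does not depend on the oracle. Its predictions over the horizon $H$ are
\[
\tilde{x}_0 = x, \qquad \check{u}_j = K\tilde{x}_j + c_j, \qquad \tilde{x}_{j+1} = A\tilde{x}_j + B\check{u}_j + \mathcal{O}_n(\tilde{x}_j,\check{u}_j).
\]
It minimizes $\tilde{\psi}_n(v)$, a fixed Lipschitz function of $\theta$ and these predictions, and applies $Kx + c_0$. Replacing $\mathcal{O}_n$ by $g$ defines the cost $\tilde{\psi}_0(v)$ of the controller that knows the dynamics. We assume that both recursions evaluate $\mathcal{O}_n$ or $g$ only on $\mathcal{Z}$. This is the domain condition that the composition argument in \cite[Theorem 3]{note} also requires.

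\begin{corollary}
In either case of Theorem \ref{theorem:main}, let $v_n$ minimize $\tilde{\psi}_n$ over $\phi(x)$. Then the distance from $v_n$ to the set of minimizers of $\tilde{\psi}_0$ over $\phi(x)$ tends to zero in probability.
\end{corollary}

\begin{proof}
Let $d_j$ be the distance between the two predicted states for the same $v$. Then $d_0 = 0$, the inputs differ by at most $\|K\|d_j$, and
\[
d_{j+1} \leq \big(\|A\| + L + (\|B\| + L)\|K\|\big)d_j + \Delta_n.
\]
Thus $|\tilde{\psi}_n - \tilde{\psi}_0| \leq C\Delta_n$ on $\phi(x)$ for a constant $C$, and so $\tilde{\psi}_0(v_n) \leq \min\tilde{\psi}_0 + 2C\Delta_n$. Given $\varepsilon > 0$, continuity and compactness provide $\eta > 0$ such that $\tilde{\psi}_0 \geq \min\tilde{\psi}_0 + \eta$ at all feasible points at distance at least $\varepsilon$ from the minimizers. The probability that $v_n$ is such a point is at most $\mathbb{P}(2C\Delta_n \geq \eta) \rightarrow 0$.
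\end{proof}

\begin{remark}
In \cite{lbmpc}, the gain $K$ acts on a nominal state that does not depend on the oracle. The two input sequences then coincide, and the same proof applies.
\end{remark}

\section{Limitations on Bandwidth and Sampling}
\label{section:limits}

We close by explaining why simultaneous limits need a condition. Consider the scalar system with $A_c = -1$, $B_c = 0$, $g_c \equiv 1$, and $x(0) = 1$. Take $\mathcal{X} = [0,2]$, $\mathcal{U} = [0,1]$, $\mathcal{E} = [-2,2]$, and $u_i = 1/(i+1)$. Then $x(t) \equiv 1$, and $g$ is the positive constant $g_0 = 1 - e^{-T_u}$. If some point of $\mathcal{Z}$ is at distance at least $h$ from every $\hat{X}_i$, then the estimator vanishes there and $\Delta_n \geq g_0$.

For example, let $\mathcal{Z} = \{X_0\}$, which is covered for every $h$, and let the noise have a density. Almost surely no $\hat{X}_i$ equals $X_0$. So for any sequence $k_n \rightarrow \infty$, a sufficiently fast decay of $h_n$ gives $\mathbb{P}(\Delta_n \geq g_0) \rightarrow 1$, and (\ref{eqn:rate}) fails. The next result shows that failure can occur within a constant factor of the threshold in Theorem \ref{theorem:main}(b).

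\begin{proposition}
In this system, let the noise be $\pm1$ with equal probabilities, and take $\mathcal{Z} = \{X_i : i \geq 0\}$, $k = n$, and $\lambda = h_n = \delta\rho_n\sqrt{\log n}$. If $\delta > 0$ is small enough, then $\mathcal{S}_{h_n}$ is an FSC of $\mathcal{Z}$ for all large $n$, but $\mathbb{P}(\Delta_n \geq g_0) \rightarrow 1$.
\end{proposition}

\begin{proof}
Let $n$ be large. Since $n^{-1/2} \leq \rho_n \leq n^{-1/3}$, we have $h_n \geq 2/n$, which gives the cover. For $1 \leq i \leq n^{1/7}$ and $j \neq i$, we also have $|u_i - u_j| \geq (i+2)^{-2} \geq h_n$. The clipping interval contains $[0,2]$. So if $\overline{x}_i > 1 + h_n$ for one such $i$, then $\hat{x}_i \geq 1 + h_n$ and $\mathcal{O}_n(X_i) = 0$.

By the proof of Lemma \ref{lemma:filter}, $\overline{x}_i - 1 = \sum_j a_j\epsilon_j$, where the $O(\rho_n^{-2})$ coefficients are each $O(\rho_n^2)$ and sum to one. With the Cauchy-Schwarz inequality, this gives $\|a\| \asymp \rho_n$. Kolmogorov's lower bound for sums of independent signs \cite[Section 4.1]{ledoux} states that, for an absolute constant $C_0$,
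\[
\mathbb{P}\big(\textstyle\sum_j a_j\epsilon_j > t\big) \geq \exp(-C_0t^2/\|a\|^2) \quad \text{if } t \geq C_0\|a\| \text{ and } C_0t\max_j|a_j| \leq \|a\|^2.
\]
Both conditions hold for $t = h_n$, and so $\mathbb{P}(\overline{x}_i > 1 + h_n) \geq n^{-1/8}$ if $\delta$ is small. These events are independent once all filter bandwidths are below $T_u/2$. The probability that none occurs is at most $(1 - n^{-1/8})^{\lfloor n^{1/7}\rfloor} \rightarrow 0$.
\end{proof}

\end{document}
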